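\documentclass[prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=teal,citecolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{protocol}{Protocol}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{A short proof for optimal randomized measurements of non-linear quantum properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The non-linear expectation value $\Tr(O\rho^2)$ of any bounded observable can be estimated from $\cO(\sqrt d)$ single copies of a $d$-dimensional state.
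Du, Tang, Elben, Roth, Eisert, and Liu proved this by combining a multiscale expansion of $O$ with third- and fourth-order Weingarten calculus.
In this work, we give a short, self-contained proof that needs neither.
The observable is written exactly in terms of the identity and four traceless dichotomic observables, and the hardest variance term is controlled by the fact that deleting a row and column of a positive matrix increases neither its trace nor its purity.
We keep the original measurement model: non-adaptive, ancilla-free measurements with block-diagonal unitary 4-designs.
For additive error $\varepsilon$ and failure probability $\delta$, the proof gives the sample complexity $\cO(\max\{\sqrt d/\varepsilon,1/\varepsilon^2\}\log\delta^{-1})$, which also removes a $\log\log\varepsilon^{-1}$ overhead from the original bound.
\end{abstract}

\maketitle

\section{Introduction}

Many quantities of interest in quantum experiments are quadratic in the state.
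A basic example is $\Tr(O\rho^2)$, on which virtual cooling~\cite{Cotler} and virtual distillation~\cite{Huggins,Koczor} rely.
When copies of $\rho$ must be measured one at a time, the cost of estimating it grows with the dimension $d$.
For the purity, $O=\bI$, one counts collisions in a random basis~\cite{vanEnk,Elben}, and $\cO(\max\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ copies give additive error $\varepsilon$~\cite{ALL}.

Du \emph{et al.}~\cite{Du} extended this scaling to all observables with their \emph{observable-driven randomized measurement} (ORM) protocol.
Their main result, Theorem~2 of Ref.~\cite{Du}, states that for any observable on a qubit system with $\|O\|_\infty\le1$,
\begin{equation}\label{eq:original}
\cO\Bigl(\max\Bigl\{\frac{\sqrt d}{\varepsilon},\frac1{\varepsilon^2}\Bigr\}\log\bigl[\delta^{-1}\log(\varepsilon^{-1})\bigr]\Bigr)
\end{equation}
copies suffice to estimate $\Tr(O\rho^2)$ within $\varepsilon$ with probability at least $1-\delta$.
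Known lower bounds show that the factor $\sqrt d$ is necessary for Pauli observables and, more generally, for observables of large trace norm~\cite{Huang,Ye}.
The proof of Eq.~\eqref{eq:original} has three layers.
First, the variance for a dichotomic observable is computed exactly from twirling formulas over $S_2$, $S_3$, and $S_4$.
Second, dichotomic observables with a small eigenspace are rebalanced.
Third, a general observable is approximated by $\cO(\log\varepsilon^{-1})$ dichotomic ones, each with its own precision and failure budget.

Later work has revisited parts of this problem.
Li \emph{et al.}~\cite{Li} estimate $\Tr(O\rho^t)$ with observable-independent measurements, but their bound for a Pauli observable is linear in $d$.
Liu~\cite{Liu} reduces $\Tr(O\rho^t)$ to ordinary moments by applying $O$-dependent filters and interpolating.
At $t=2$ this recovers the $\sqrt d$ scaling from a purity estimator; the result is stated for constant accuracy and allows general single-copy measurements.
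Lee and Wadhwa~\cite{LW} analyze the purity estimator through an exact formula for the variance of the collision probability.

In this work, we prove the theorem of Du \emph{et al.} in its original measurement model, replacing the three layers by two short arguments.
The first bounds the variance of the purity estimator on a block of $\rho$.
As in Refs.~\cite{ALL,LW}, we condition on one vector of the random basis.
Those works go on to expand and average the resulting mixed moments.
We observe that this is unnecessary, because positivity bounds the conditional expectation by a constant that is already sharp enough.
The second argument writes $O$ exactly in terms of the identity and four traceless dichotomic observables.
This is a norm-controlled form of the classical theorem that a Hermitian matrix is a linear combination of four projections~\cite{Nakamura,Rabanovich}.
The telescoping and $2\times2$ constructions behind it are standard in that subject, and our contribution is their use here.
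They remove the truncation, the rebalancing, the allocation of errors across scales, and the union bound.
The estimator for a dichotomic observable is that of Ref.~\cite{Du}, but no result of that paper is assumed.
Beyond elementary probability, we use only the moments of a single random unit vector (Fact~\ref{fact:haar}).

The paper proceeds as follows.
Section~\ref{sec:block} states the variance bound for the purity of a block.
Section~\ref{sec:orm} proves the decomposition and presents the protocol and the theorem.
Section~\ref{sec:outlook} concludes.
Appendix~\ref{app:pre} recalls two standard tools, and Appendix~\ref{app:proofs} contains the two remaining proofs.
Appendix~\ref{app:original}, which is not needed for our theorem, derives Eq.~\eqref{eq:original} for the original protocol as well.
Table~\ref{tab:compare} compares the two arguments.

\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c|c|c}
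\hline\hline
 & Dichotomic terms & Decomposition & Haar integrals used & Factor multiplying $\max\{\sqrt d/\varepsilon,1/\varepsilon^2\}$\\
\hline
Ref.~\cite{Du} & $\cO(\log\varepsilon^{-1})$ & Approximate & Twirls over $S_2,S_3,S_4$ & $\cO(\log[\delta^{-1}\log\varepsilon^{-1}])$\\
\hline
This work & $5$ & Exact & Moments of one vector & $\cO(\log\delta^{-1})$\\
\hline\hline
\end{tabular}
\caption{Two proofs of the sample complexity bound for $\Tr(O\rho^2)$. Both use non-adaptive, ancilla-free measurements with block-diagonal unitary 4-designs.}
\label{tab:compare}
\end{table}

\section{Revisit: Randomized measurements for the purity of a block}\label{sec:block}

Throughout, $\rho$ is a state of $n\ge1$ qubits and $d=2^n$.
Let $B$ be a set of $r\ge1$ computational basis labels, and let $\sigma$ be the principal submatrix of $\rho$ on $B$.
Then $\sigma\ge0$ and $\Tr\sigma\le1$.

To estimate $\Tr(\sigma^2)$, draw an $r\times r$ unitary $W$ from a unitary 4-design (see Appendix~\ref{app:haar}).
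Set $U=W\oplus W'$, where $W'$ is any unitary on the remaining labels and may depend on $W$.
Measure $N_M\ge2$ copies of $U\rho U^\dagger$ in the computational basis.
Given $U$, the outcomes $s_1,\dots,s_{N_M}$ are independent, and a label $s\in B$ occurs with probability
\begin{equation}\label{eq:ps}
p_s=\bra{s}W\sigma W^\dagger\ket{s}.
\end{equation}
The usual purity estimator~\cite{Elben}, restricted to the block as in Ref.~\cite{Du}, is
\begin{equation}\label{eq:estimator}
\hat M_B=\binom{N_M}{2}^{-1}\sum_{i<j}X(s_i,s_j),\qquad
X(s,s')=\begin{cases}(r+1)\delta_{s,s'}-1,& s,s'\in B,\\ 0,&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}[Estimating the purity of a block]\label{lem:block}
The estimator in Eq.~\eqref{eq:estimator} satisfies
\begin{equation}
\bE[\hat M_B]=\Tr(\sigma^2),\qquad
\Var(\hat M_B)\le\frac{28}{r}+\frac{28}{N_M}+\frac{8r}{N_M^2}.
\end{equation}
\end{lemma}

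The proof is given in Appendix~\ref{app:block}.
The delicate term is the first, which describes the fluctuation caused by the choice of basis.
A bound of order one on it would only lead to the sample complexity $\sqrt d/\varepsilon^2$.
We gain the factor $1/r$ by noting that, once one basis vector is fixed, the others form a random basis for a submatrix of $\sigma$, whose trace and purity are at most those of $\sigma$.

\section{Observable-driven protocol with five terms}\label{sec:orm}

We first apply Lemma~\ref{lem:block} to dichotomic observables with large eigenspaces, and then show that five of them represent any observable.

\subsection{Estimating balanced dichotomic observables}\label{sec:dichotomic}

A Hermitian matrix $D$ is \emph{dichotomic} if $D^2=\bI$.
We call it \emph{balanced} if each of its eigenvalues has multiplicity at least $d/4$.
In particular, the identity and all traceless dichotomic observables are balanced.
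Write $D=P_+-P_-$ with projectors satisfying $P_++P_-=\bI$.
Du \emph{et al.}~\cite{Du} observed that
\begin{equation}\label{eq:difference}
\Tr(D\rho^2)=\Tr\bigl[(P_+-P_-)\rho(P_++P_-)\rho\bigr]
=\Tr\bigl[(P_+\rho P_+)^2\bigr]-\Tr\bigl[(P_-\rho P_-)^2\bigr],
\end{equation}
since the cross terms cancel by cyclicity of the trace.

One \emph{round} for $D$ consumes $N_M$ copies.
Rotate them by a unitary that diagonalizes $D$, so that the two eigenspaces correspond to sets of labels $B_\pm$.
Draw $W_\pm$ from unitary 4-designs on these blocks, apply $W_+\oplus W_-$ to each copy, and measure.
The output is $\omega_D=\hat M_{B_+}-\hat M_{B_-}$, where an empty block contributes zero.

Let $\kappa=1/\sqrt d+\sqrt d/N_M$.
For $d/4\le r\le d$, the variance in Lemma~\ref{lem:block} is at most $112/d+28/N_M+8d/N_M^2\le(11\kappa)^2$.
The standard deviation $\sd=\sqrt{\Var}$ obeys the triangle inequality, even for dependent random variables.
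Hence, for balanced $D$,
\begin{equation}\label{eq:round}
\bE[\omega_D]=\Tr(D\rho^2),\qquad \sd(\omega_D)\le22\kappa.
\end{equation}

\subsection{Estimating arbitrary observables}\label{sec:general}

The next lemma passes from balanced dichotomic observables to arbitrary ones, with no approximation.

\begin{lemma}[Exact five-term decomposition]\label{lem:five}
Let $O$ be an observable with $\|O\|_\infty\le1$, and let $\mu=\Tr(O)/d\in[-1,1]$.
There are traceless dichotomic observables $D_1,\dots,D_4$ such that
\begin{equation}\label{eq:five}
O=\mu\bI+\tfrac12(D_1+D_2+D_3+D_4).
\end{equation}
\end{lemma}

\begin{proof}
We first order the eigenvalues $a_1,\dots,a_d$ of $O$ so that the numbers
\begin{equation}
c_0=\mu,\qquad c_j=c_{j-1}+a_j-\mu
\end{equation}
stay in $[-1,1]$.
Suppose that $a_1,\dots,a_{j-1}$ have been chosen.
The differences $a-\mu$ over the unused eigenvalues sum to $\mu-c_{j-1}$.
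We can therefore pick an unused $a_j$ such that $\mu$ lies in the closed interval with endpoints $c_{j-1}$ and $a_j$.
The number $c_j$ is the mirror image of $\mu$ about the midpoint of this interval.
It thus lies in the same interval, and so in $[-1,1]$.

Since $c_d=c_0$, we may read indices modulo $d$.
Let $\ket{1},\dots,\ket{d}$ be corresponding orthonormal eigenvectors, and let
\begin{equation}
Z_j=\ket{j}\bra{j}-\ket{j+1}\bra{j+1},\qquad X_j=\ket{j}\bra{j+1}+\ket{j+1}\bra{j}
\end{equation}
be the Pauli matrices on the plane spanned by $\ket{j}$ and $\ket{j+1}$.
Then
\begin{equation}
O-\mu\bI=\sum_{j=1}^d(c_j-c_{j-1})\ket{j}\bra{j}=\sum_{j=1}^dc_jZ_j=\frac12\sum_{j=1}^d(R_j^++R_j^-),
\qquad R_j^\pm=c_jZ_j\pm\sqrt{1-c_j^2}\,X_j .
\end{equation}
Each $R_j^\pm$ has eigenvalues $+1$ and $-1$ on its plane.
As $d$ is even, the planes with odd $j$ form an orthogonal decomposition of $\mathbb C^d$, and so do the planes with even $j$.
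The four operators $\sum_{j\text{ odd}}R_j^\pm$ and $\sum_{j\text{ even}}R_j^\pm$ are therefore traceless and dichotomic, and they satisfy Eq.~\eqref{eq:five}.
\end{proof}

It remains to run the same round for each of the five terms, average, and take a median.

\begin{protocol}[Estimating $\Tr(O\rho^2)$ with five terms]\label{prot:five}
\leavevmode

\noindent\textbf{Input:} integers $T,N_U,N_M$; a description of $O$ with $\|O\|_\infty\le1$; $5TN_UN_M$ copies of $\rho$.

\noindent\textbf{Output:} an estimate $\omega$ of $\Tr(O\rho^2)$.
\begin{enumerate}
\item Compute $\mu,D_1,\dots,D_4$ as in Lemma~\ref{lem:five}.
\item Run one round for each of $\bI,D_1,\dots,D_4$, and form $\xi=\mu\,\omega_{\bI}+\frac12\sum_{l=1}^4\omega_{D_l}$.
\item Average $\xi$ over $N_U$ independent runs of step 2 to obtain $\bar\xi$.
\item Return the median $\omega$ of $T$ independent values of $\bar\xi$.
\end{enumerate}
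\end{protocol}

Every copy is measured once, in an orthonormal basis of $\mathbb C^d$ that is chosen in advance.
The post-processing does not use the sampled unitaries.
The resources are thus those of Ref.~\cite{Du}, and the following guarantee, proved in Appendix~\ref{app:theorem}, implies the bound in Eq.~\eqref{eq:original}.

\begin{theorem}[Estimating arbitrary bounded observables]\label{thm:main}
Let $O$ be an observable on a $d$-dimensional qubit system with $\|O\|_\infty\le1$, and let $0<\varepsilon<1$ and $0<\delta\le1/2$.
There are $T,N_U,N_M$, depending only on $d,\varepsilon,\delta$, such that for every state $\rho$ the output of Protocol~\ref{prot:five} satisfies $|\omega-\Tr(O\rho^2)|<\varepsilon$ with probability at least $1-\delta$.
The protocol uses
\begin{equation}\label{eq:main}
\cO\Bigl(\max\Bigl\{\frac{\sqrt d}{\varepsilon},\frac1{\varepsilon^2}\Bigr\}\log(\delta^{-1})\Bigr)
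\end{equation}
copies and $\cO(\max\{1,1/(d\varepsilon^2)\}\log(\delta^{-1}))$ measurement bases.
\end{theorem}

\begin{remark}[A shortcut with one ancilla]\label{rmk:ancilla}
Lemma~\ref{lem:five} is needed only to avoid ancillas.
If one ancilla qubit is allowed, it can be replaced by filtering, the idea used in Ref.~\cite{Liu}.
Put $K_\pm=\sqrt{(\bI\pm O)/2}$ and apply the isometry $\ket0\otimes K_++\ket1\otimes K_-$ to each copy.
The resulting state has diagonal blocks $\sigma_\pm=K_\pm\rho K_\pm$, and expanding $\Tr(\sigma_\pm^2)=\frac14\Tr[(\bI\pm O)\rho(\bI\pm O)\rho]$ gives $\Tr(O\rho^2)=\Tr(\sigma_+^2)-\Tr(\sigma_-^2)$.
Lemma~\ref{lem:block} applies to these blocks with $r=d$, without postselection or normalization, and Appendix~\ref{app:theorem} again yields Eq.~\eqref{eq:main}.
\end{remark}

\section{Summary and outlook}\label{sec:outlook}

We have derived the main theorem of Ref.~\cite{Du} from one variance bound and one matrix identity.
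The identity expresses $\Tr(O\rho^2)$ as a bounded linear combination of nine block purities, and the variance bound shows that each of them can be estimated at the usual cost of a purity.
Since the decomposition does not depend on $\varepsilon$, a single median suffices, and the $\log\log\varepsilon^{-1}$ overhead disappears.

Like the original protocol, ours starts by diagonalizing $O$, and we make no claim about gate complexity.
It would be useful to know which structured observables admit a decomposition of the form~\eqref{eq:five} whose terms are diagonalized by shallow circuits.

\appendix

\section{Preliminaries}\label{app:pre}

\subsection{Random unitaries}\label{app:haar}

A random unitary $W$ is a \emph{unitary 4-design} if $\bE[W^{\otimes k}AW^{\dagger\otimes k}]$ equals its Haar average for all $k\le4$ and all $A$.
We need one standard Haar integral.

\begin{fact}[Moments of a random vector; see Ref.~\cite{Harrow} or Lemma~1 of Ref.~\cite{ALL}]\label{fact:haar}
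For a uniformly random unit vector $\ket u\in\mathbb C^r$,
\begin{equation}
\bE\bigl[(\ket u\bra u)^{\otimes k}\bigr]=\frac{\sum_{\pi\in S_k}\mathbb P_\pi}{r(r+1)\cdots(r+k-1)},
\end{equation}
where $\mathbb P_\pi$ permutes the tensor factors according to $\pi$.
\end{fact}

Let $\sigma\ge0$ with $\Tr\sigma\le1$.
Each $\Tr(\mathbb P_\pi\sigma^{\otimes k})$ is a product of traces of powers of $\sigma$, and so is at most one.
Hence
\begin{equation}\label{eq:moments}
\bE\bigl[\bra u\sigma\ket u^2\bigr]=\frac{(\Tr\sigma)^2+\Tr(\sigma^2)}{r(r+1)},\qquad
\bE\bigl[\bra u\sigma\ket u^k\bigr]\le\frac{k!}{r(r+1)\cdots(r+k-1)}.
\end{equation}

\subsection{Median of means}\label{app:median}

Consider $T=\lceil8\ln\delta^{-1}\rceil$ independent estimates with mean $\theta$ and standard deviation at most $\varepsilon/2$.
By Chebyshev's inequality, each misses the interval $(\theta-\varepsilon,\theta+\varepsilon)$ with probability at most $1/4$.
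Their median misses it only if at least half of them do.
By Hoeffding's inequality, this has probability at most $e^{-T/8}\le\delta$.

\section{Additional analysis of the five-term protocol}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

\begin{proof}
All sums over $s$ run over $B$, which we label $1,\dots,r$.
Write $X_{ij}=X(s_i,s_j)$ and
\begin{equation}
t=\Tr\sigma=\sum_sp_s\le1,\qquad S=t^2+\Tr(\sigma^2)\le2,\qquad Y=(r+1)\sum_sp_s^2 .
\end{equation}
Given $U$, the outcomes are independent, so the definition of $X$ gives $\bE[X_{12}\,|\,U]=Y-t^2$ and
\begin{align}
\bE[X_{12}^2\,|\,U]&=r^2\sum_sp_s^2+\Bigl(t^2-\sum_sp_s^2\Bigr)=(r-1)Y+t^2,\label{eq:two}\\
\bE[X_{12}X_{13}\,|\,U]&=\sum_sp_s\bigl[(r+1)p_s-t\bigr]^2\le(r+1)^2\sum_sp_s^3+1,\label{eq:three}\\
\bE[X_{12}X_{34}\,|\,U]&=(Y-t^2)^2.\label{eq:four}
\end{align}
These are polynomials of degree at most four in the $p_s$, so we may take $W$ to be Haar random.
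Then $p_s=\bra{u_s}\sigma\ket{u_s}$ for the Haar-random orthonormal basis $\ket{u_s}=W^\dagger\ket s$.
Equation~\eqref{eq:moments} gives $\bE Y=S$, which proves $\bE[\hat M_B]=\Tr(\sigma^2)$.
It also gives $(r+1)^2\sum_s\bE p_s^3\le6$.
Averaging Eqs.~\eqref{eq:two}--\eqref{eq:four}, we obtain
\begin{equation}\label{eq:covariances}
\Var(X_{12})\le2r,\qquad\Cov(X_{12},X_{13})\le7,\qquad\Cov(X_{12},X_{34})=\Var(Y).
\end{equation}

To bound $\Var(Y)$, fix $u_1$.
Each of the other $r-1$ basis vectors is then uniformly distributed on the unit sphere of $u_1^\perp$.
Let $\sigma'$ be the compression of $\sigma$ to $u_1^\perp$.
In the basis $\{u_s\}$, it arises from $\sigma\ge0$ by deleting the first row and column, so $0\le\Tr\sigma'\le\Tr\sigma$ and $\Tr(\sigma'^2)\le\Tr(\sigma^2)$.
Equation~\eqref{eq:moments} in dimension $r-1$ therefore gives
\begin{equation}\label{eq:key}
\bE\Bigl[\sum_{s\ge2}p_s^2\,\Big|\,u_1\Bigr]=\frac{(\Tr\sigma')^2+\Tr(\sigma'^2)}{r}\le\frac Sr .
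\end{equation}
For $r=1$ the sum is empty and the bound is trivial.
By the symmetry of the basis vectors and Eqs.~\eqref{eq:key} and~\eqref{eq:moments},
\begin{equation}
\bE Y^2=r(r+1)^2\,\bE\Bigl[p_1^4+p_1^2\sum_{s\ge2}p_s^2\Bigr]
\le r(r+1)^2\Bigl(\bE p_1^4+\frac Sr\,\bE p_1^2\Bigr)
\le\frac{24}{r}+\Bigl(1+\frac1r\Bigr)S^2 .
\end{equation}
Subtracting $(\bE Y)^2=S^2$ leaves $\Var(Y)\le(24+S^2)/r\le28/r$.

Finally, $\Var(\hat M_B)$ is the average of $\Cov(X_{ij},X_{i'j'})$ over two independent, uniformly chosen pairs $\{i,j\}$ and $\{i',j'\}$.
The pairs coincide with probability $\binom{N_M}{2}^{-1}\le4/N_M^2$.
They share exactly one index with probability $2(N_M-2)\binom{N_M}{2}^{-1}\le4/N_M$, and otherwise they are disjoint.
Equation~\eqref{eq:covariances} now gives $\Var(\hat M_B)\le8r/N_M^2+28/N_M+28/r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
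Let $\eta=\varepsilon/264$, and choose
\begin{equation}
T=\lceil8\ln\delta^{-1}\rceil,\qquad
N_U=\Bigl\lceil\frac1{d\eta^2}\Bigr\rceil,\qquad
N_M=\lceil x\rceil\quad\text{with}\quad x=\frac1\eta\sqrt{\frac d{N_U}} .
\end{equation}
Since $x^{-2}\le\eta^2/d+1/d^2<1$, we have $2\le N_M\le2x$.

The five observables in Eq.~\eqref{eq:five} are balanced, and the absolute values of their coefficients sum to at most $3$.
By Eq.~\eqref{eq:round}, $\bE\xi=\Tr(O\rho^2)$ and $\sd(\xi)\le66\kappa$.
Hence
\begin{equation}
\sd(\bar\xi)\le\frac{66\kappa}{\sqrt{N_U}}=66\Bigl(\frac1{\sqrt{dN_U}}+\frac{\eta x}{N_M}\Bigr)\le132\eta=\frac\varepsilon2 .
\end{equation}
By Appendix~\ref{app:median}, $|\omega-\Tr(O\rho^2)|<\varepsilon$ with probability at least $1-\delta$.
The number of bases is $5TN_U$.
Since $dN_U\le d+\eta^{-2}$, the number of copies is
\begin{equation}
5TN_UN_M\le\frac{10T\sqrt{dN_U}}{\eta}\le10T\Bigl(\frac{\sqrt d}{\eta}+\frac1{\eta^2}\Bigr),
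\end{equation}
which is Eq.~\eqref{eq:main}.
\end{proof}

\section{Additional analysis of the original protocol}\label{app:original}

Theorem~2 of Ref.~\cite{Du} is phrased as a guarantee for Protocol~2 of that paper.
For completeness, we check that Lemma~\ref{lem:block} covers that protocol too.
The two expansions and the error budget below are those of Ref.~\cite{Du}.

The argument of Appendix~\ref{app:theorem}, applied with $\xi=\omega_D$, estimates $\Tr(D\rho^2)$ at the cost~\eqref{eq:main} for every balanced $D$.
If $D=P_+-P_-$ is dichotomic but not balanced, then $d\ge8$, and after a change of sign $P_+$ has rank above $3d/4$.
Split $P_+$ into three orthogonal projectors $Q_i$ of rank at least $d/4$.
Then $D=\frac12[\bI+\sum_{i=1}^3(D-2Q_i)]$ is a combination of four balanced dichotomic observables, so the same cost applies up to a constant.

The original protocol takes $k=\lceil\log_2\varepsilon^{-1}\rceil+1$ signed binary digits of each eigenvalue of $O$.
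This gives $O=\sum_{l=1}^k2^{-l}O_l+O_\Delta$, where each $O_l$ is dichotomic and $\|O_\Delta\|_\infty\le2^{-k}\le\varepsilon/2$.
It discards $O_\Delta$ and estimates $\Tr(O_l\rho^2)$ with error $\varepsilon_l=(3/2)^l\varepsilon/8<1$ and failure probability $\delta/k$.
With probability at least $1-\delta$, the total error is at most $\varepsilon/2+\sum_l2^{-l}\varepsilon_l\le7\varepsilon/8$.
The total cost is $\sum_l\cO\bigl((\sqrt d/\varepsilon_l+1/\varepsilon_l^2)\log(k/\delta)\bigr)$, and summing the geometric series gives Eq.~\eqref{eq:original}.

\end{document}
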